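\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propos}{Proposition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oV}{\overline{V}}
\newcommand{\uV}{\underline{V}}

\begin{document}

\title[The shallow lake welfare function]{A Short Proof of the Viscosity
Characterization of the Shallow Lake Welfare Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the shallow lake problem with recycling rate $x^2/(1+x^2)$, discount
rate $\rho$, loss rate $b$ and noise intensity $\sigma\ge0$, where
$\sigma^2<\rho+2b$. Kossioris, Loulakis and Souganidis showed that its welfare
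function is a constrained viscosity solution of the Bellman equation, the only
one with quadratic growth and uniformly negative slope, and they found its
expansion at infinity. We give a short proof of these results, the same for
$\sigma=0$ and $\sigma>0$. Beyond calculus and integration it uses only It\^o's
formula and the strong Markov property of Brownian motion.\\
\\
{\em AMS 2020 Mathematics Subject Classification}: 93E20, 49L25, 60H10\\
\\
{\em Keywords}: Shallow lake, Viscosity solution, Comparison principle
\end{abstract}

\maketitle

\section{Introduction}

This note is about the Bellman equation of the shallow lake problem. The problem
models a community that profits from discharging phosphorus into a lake and
suffers from the pollution that follows; see \cite{CLB} and \cite{MXZ}.

Under a load $u_t>0$, the phosphorus level $X_t$ obeys
\begin{equation}\label{sde}
dX_t=\big(u_t+f(X_t)\big)\,dt+\sigma X_t\,dW_t,\qquad X_0=x\ge0,
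\end{equation}
where $f(x)=r(x)-bx$ is the recycling rate $r(x)=x^2/(1+x^2)$ less a linear
loss. The benefit of a load and the welfare function are
\begin{equation}\label{value}
J(x;u)=\EE\int_0^\infty e^{-\rho t}\big(\ln u_t-cX_t^2\big)\,dt
\qquad\text{and}\qquad V(x)=\sup_u J(x;u),
\end{equation}
and the Bellman equation reads
\begin{equation}\label{hjb}\tag{HJB}
\rho V=f(x)V'-\ln(-V')-1-cx^2+\tfrac12\sigma^2x^2V''.
\end{equation}
Throughout, $\rho,b,c>0$, $\sigma\ge0$, and
\begin{equation}\label{standing}
\sigma^2<\rho+2b .
\end{equation}

For $\sigma=0$ the optimal dynamics were described in \cite{MXZ} and \cite{Wa},
and viscosity solutions were brought in by Kossioris and Zohios \cite{KZ}.
Kossioris, Loulakis and Souganidis \cite{KLS} included the noise. Taking $c=1$
and assuming \eqref{standing}, they showed that $V$ is a constrained viscosity
solution of \eqref{hjb}, proved a comparison principle that singles it out, and
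obtained its expansion at infinity.

Their proof begins with stochastic estimates for the growth of $V$, for its
difference quotients, and for its derivative at the origin. The viscosity
property is then drawn from the general dynamic programming principle \cite{To}
and an argument in \cite{Ph}. The comparison principle combines Soner's boundary
argument \cite{So}, the theorem on sums \cite[Theorem 3.2]{CIL} and a Tricomi
function. The expansion comes from a rescaling and half-relaxed limits.
Koutsimpela and Loulakis carried this scheme over to all $c>0$ and to more
general recycling rates, which are not considered here \cite{KL1}. Some of its
steps need $\sigma>0$, and the same authors gave separate arguments for
$\sigma=0$ in \cite{KL2}.

The proof below quotes no result from stochastic control or from the theory of
viscosity solutions. It rests on three observations.

First, the function that appears in the expansion at infinity solves \eqref{hjb}
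on the whole half-line, up to an error of order $1/(1+x)$. It\^o's formula for
this one function gives both growth bounds and the expansion.

Second, the state leaves an interval through one of at most two points. At such
an exit time, one inequality of dynamic programming is immediate for the supremum
over all probability spaces. The other is immediate for the supremum over bounded
functionals of $W$. This yields a subsolution above $V$ and a supersolution below
it, and comparison forces them to agree. No prior continuity or Lipschitz
estimate is needed, and the origin is tested like any other point.

Third, the comparison principle is elementary. The penalty $x^k/k-\ln x$, with
$k$ slightly larger than $2$, takes the place of both the boundary argument and
the Tricomi function. In one dimension, tilting a parabola takes the place of the
theorem on sums.

Several ingredients are borrowed. The function in the expansion, the use of the
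linear flow $Z$, the monotonicity in Proposition \ref{prop}(ii), and dynamic
programming at a hitting time all come from \cite{KLS}; whatever we use of them
is proved here. Working with semicontinuous envelopes and getting continuity from
comparison is the method of Barles and Perthame \cite{BP}; see also \cite{BT}.
Bayraktar and S\^{\i}rbu \cite{BS} used comparison to identify the weak and
strong formulations of a control problem. Penalties that blow up at an invariant
boundary appear in \cite{BCR} and \cite{CCR}. For a different equation on the
half-line, Zhu \cite{Zh} uses $-\ln x$ near zero and a power at infinity,
together with the theorem on sums. The doubling of variables is the standard one
from \cite{CIL}. We know no reference for the tilting argument of Lemma
\ref{tilt}, which may well be folklore.

\section{The setting and the main results}

A \emph{system} is a filtered probability space $(\Omega,\F,(\F_t),\PP)$ with the
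usual conditions, together with an $(\F_t)$-Brownian motion $W$. A \emph{control}
is a positive, progressively measurable, a.s.\ locally integrable process $u$
with $\EE\int_0^\infty e^{-\rho t}\ln^+u_t\,dt<\infty$. Lemma \ref{dyn} shows
that \eqref{sde} is uniquely solvable for every control, so
$J(x;u)\in[-\infty,\infty)$ is well defined. The supremum in \eqref{value} runs
over the controls of one fixed system. When $\sigma=0$, deterministic controls
give the same supremum, because $J(x;u)$ is then an average of their benefits.

For $a>0$ put
\[
G(x,a,p,P)=\tfrac12\sigma^2x^2P+\big(a+f(x)\big)p+\ln a-cx^2,
\qquad H(x,p,P)=\sup_{a>0}G(x,a,p,P).
\]
If $p\ge0$, then $H=+\infty$. If $p<0$, the supremum is attained at $a=-1/p$, and
\eqref{hjb} is the equation $\rho V=H(x,V',V'')$.

A real-valued upper semicontinuous function $v$ is a \emph{subsolution} in a set
$S\subset[0,\infty)$ if $\rho v(x)\le H(x,\phi'(x),\phi''(x))$ whenever
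$\phi\in C^2$ and $v-\phi$ has a local maximum at $x\in S$. At $x=0$ the maximum
is relative to $[0,\infty)$. \emph{Supersolutions} are lower semicontinuous and
satisfy the reverse inequality at local minima. A \emph{constrained viscosity
solution} is a continuous function on $[0,\infty)$ that is a subsolution in
$[0,\infty)$ and a supersolution in $(0,\infty)$.

The three theorems below contain Theorems 2.1, 2.2 and 2.3 of \cite{KLS}, where
\eqref{standing} is also in force. They are proved in Section 4.

\begin{thm}\label{main}
Assume \eqref{standing}. Then $V$ is continuous on $[0,\infty)$ and is a
constrained viscosity solution of \eqref{hjb}. Moreover, $V(x)+\kappa x$ is
nonincreasing for some $\kappa>0$.
\end{thm}

\begin{thm}\label{comparison}
Assume \eqref{standing}. Let $u$ be a subsolution and $v$ a supersolution of
\eqref{hjb} in $(0,\infty)$. Suppose that $u$ is bounded above and that, for some
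$c_1,c_2>0$,
\[
v\ge-c_1(1+x^2)\ \text{ in }(0,\infty),\qquad
Du\le-1/c_2\ \text{ in }(1,\infty)\text{ in the viscosity sense}.
\]
Then $u\le v$ in $(0,\infty)$. If $u$ and $v$ are continuous on $[0,\infty)$,
then $u\le v$ there.
\end{thm}

The condition on $Du$ means that $\phi'(x)\le-1/c_2$ whenever $u-\phi$ has a
local maximum at a point $x>1$. Next, set
\[
A=\frac{c}{\rho+2b-\sigma^2},\qquad \beta=\frac1{b+\rho},\qquad
K=\frac1\rho\Big(\frac{2b+\sigma^2}{2\rho}-A\beta^2(\rho+2b)-1\Big),
\]
\[
w(x)=-A(x+\beta)^2-\frac1\rho\ln\big(2A(x+\beta)\big)+K .
\]

\begin{thm}\label{asymptotic}
Assume \eqref{standing}. Then $V-w$ is bounded on $[0,\infty)$ and tends to $0$
as $x\to\infty$.
\end{thm}

By Theorems \ref{main} and \ref{asymptotic}, $V$ satisfies the growth and slope
conditions placed on both $u$ and $v$ in Theorem \ref{comparison}. It is
therefore the only constrained viscosity solution that does.

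The proofs work with two variants of $V$. Call a control \emph{Brownian} if
$u_t=\alpha(t,W)$ for a bounded, positive, progressively measurable functional
$\alpha$ on path space. Its benefit does not depend on the system. Let $V^-(x)$
be the supremum of $J(x;u)$ over Brownian controls, and let $V^+(x)$ be the
supremum over all controls of all systems. Then
\[
V^-\le V\le V^+ .
\]

From now on $I$ denotes a bounded interval of one of two kinds: $I=(z_1,z_2)$
with $z_1>0$ and $\partial I=\{z_1,z_2\}$, or $I=[0,z_2)$ with
$\partial I=\{z_2\}$. We also write
\[
Z_t=e^{\sigma W_t-(b+\sigma^2/2)t},\qquad
R_\phi(x)=H\big(x,\phi'(x),\phi''(x)\big)-\rho\phi(x).
\]
The following proposition holds all the probability that we need.

\begin{propos}\label{prop}
Assume \eqref{standing}.
\begin{itemize}
\item[(i)] There is a constant $C$ such that, for all $x\ge0$,
\[
|V^\pm(x)-w(x)|\le C\,\EE\int_0^\infty\frac{e^{-\rho t}}{1+xZ_t}\,dt .
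\]
\item[(ii)] The functions $V^\pm(x)+Ax^2$ are nonincreasing.
\item[(iii)] Let $\phi\in C^2(\bar I)$ satisfy $\phi'<0$ on $\bar I$.
\begin{itemize}
\item[(a)] If $R_\phi\le0$ in $I$ and $V^+\le\phi$ on $\partial I$, then
$V^+\le\phi$ in $I$.
\item[(b)] If $R_\phi\ge0$ in $I$ and $V^-\ge\phi$ on $\partial I$, then
$V^-\ge\phi$ in $I$.
\end{itemize}
\end{itemize}
\end{propos}

\section{The proof of Proposition \ref{prop}}

\noindent{\bf The dynamics.} Since $\EE Z_t^2=e^{(\sigma^2-2b)t}$, we have
\begin{equation}\label{A}
\EE\int_0^\infty e^{-\rho t}cZ_t^2\,dt=A .
\end{equation}

\begin{lemma}\label{dyn}
For every control $u$ and every $x\ge0$, equation \eqref{sde} has a unique
solution $X=X^x$. For $s\le t$ and $x\le y$,
\begin{equation}\label{order}
X_t\ge X_s\,Z_t/Z_s\ge xZ_t,\qquad X^y_t-X^x_t\ge(y-x)Z_t .
\end{equation}
If $u$ is bounded, then $\EE\int_0^\infty e^{-\rho t}X_t^2\,dt<\infty$. If $g$ is
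positive, bounded and Lipschitz, then the feedback $u_t=g(X_t)$ defines a
Brownian control.
\end{lemma}

\begin{proof}
By It\^o's formula, $X$ solves \eqref{sde} if and only if $Y=X/Z$ solves, path by
path, the ordinary differential equation
\[
\dot Y_t=\big(u_t+r(Z_tY_t)\big)/Z_t,\qquad Y_0=x .
\]
The right side is Lipschitz in $Y_t$, so Picard iteration gives a unique
solution, which is nonanticipating. The same holds with $g(Z_tY_t)$ in place of
$u_t$.

The function $Y$ increases, which is the first part of \eqref{order}. Two
solutions with the same control cannot cross, and $r$ increases on $[0,\infty)$.
Hence $Y^y-Y^x$ is nondecreasing, which is the second part.

Finally, if $u\le N$, then $X_t\le xZ_t+(N+1)\int_0^tZ_t/Z_s\,ds$. Minkowski's
inequality gives $\|X_t\|_{L^2}\le(x+(N+1)t)e^{\lambda t}$, where
$\lambda=(\sigma^2/2-b)^+<\rho/2$.
\end{proof}

Write $\ell_t=\ln u_t-cX_t^2$. If $J(x;u)>-\infty$, then $e^{-\rho t}\ell_t$ and
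$e^{-\rho t}X_t^2$ are integrable with respect to $dt\otimes\PP$. For $x\in I$,
let $\tau$ be the exit time of $X$ from $I$. Since $X$ is continuous and
nonnegative, $X_\tau\in\partial I$ when $\tau<\infty$. Terms with the factor
$e^{-\rho\tau}$ are read as $0$ when $\tau=\infty$.

\begin{lemma}\label{ito}
Let $x\in I$ and $J(x;u)>-\infty$, and let $\phi\in C^2(\bar I)$ satisfy
$\phi'<0$ on $\bar I$. Then
\begin{equation}\label{dynkin}
\EE\Big[\int_0^\tau e^{-\rho t}\ell_t\,dt+e^{-\rho\tau}\phi(X_\tau)\Big]
\le\phi(x)+\EE\int_0^\tau e^{-\rho t}R_\phi(X_t)\,dt,
\end{equation}
with equality if $u_t=-1/\phi'(X_t)$ for $t<\tau$.
\end{lemma}

\begin{proof}
Up to time $\tau$, with $\phi$ and its derivatives evaluated at $X_t$,
\[
e^{-\rho t}\ell_t\,dt+d\big(e^{-\rho t}\phi\big)
=e^{-\rho t}\big(G(X_t,u_t,\phi',\phi'')-\rho\phi\big)\,dt
+e^{-\rho t}\sigma X_t\phi'\,dW_t .
\]
The integrand of $dW_t$ is bounded. Also $G\le H$, with equality when
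$u_t=-1/\phi'$. Integrate up to $\tau\wedge T$, take expectations, and let
$T\to\infty$ by dominated convergence.
\end{proof}

\noindent{\bf The welfare functions.} We take the three parts of the proposition
in turn.

\begin{proof}[Proof of part (i)]
With $s=x+\beta$ we have $w'=-2As-1/(\rho s)<0$ and $w''=-2A+1/(\rho s^2)$. In
$R_w$, the choices of $A$, $\beta$ and $K$ cancel the terms of order $x^2$, $x$
and $1$ respectively. What remains is
\[
R_w(x)=\frac{2As}{1+x^2}-\frac{r(x)+b\beta}{\rho s}
-\ln\Big(1+\frac1{2A\rho s^2}\Big)
-\frac{\sigma^2}{2\rho}\Big(1-\frac{x^2}{s^2}\Big).
\]
Thus $|R_w(x)|\le C/(1+x)$ on $[0,\infty)$, and \eqref{order} gives
\begin{equation}\label{residual}
|R_w(X_t)|\le C/(1+xZ_t)\qquad\text{for every control.}
\end{equation}

Let $J(x;u)>-\infty$. For $n>x$ let $\tau_n$ be the exit time from $[0,n)$, so
that $\tau_n\to\infty$ a.s. For $t\ge\tau_n$ we have $X_t\ge nZ_t/Z_{\tau_n}$.
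The strong Markov property of $W$ and \eqref{A} then give
\[
An^2\,\EE e^{-\rho\tau_n}\le\EE\int_{\tau_n}^\infty e^{-\rho t}cX_t^2\,dt
\longrightarrow0 .
\]
Hence $w(n)\,\EE e^{-\rho\tau_n}\to0$. Apply Lemma \ref{ito} to $w$ on $[0,n)$
and let $n\to\infty$ to get
\begin{equation}\label{verify}
J(x;u)\le w(x)+\EE\int_0^\infty e^{-\rho t}R_w(X_t)\,dt .
\end{equation}

The function $g=-1/w'$ is positive, bounded and Lipschitz on $[0,\infty)$, and
$|\ln g|$ grows logarithmically. By Lemma \ref{dyn}, $u_t=g(X_t)$ is a Brownian
control with finite benefit. For this control \eqref{verify} is an equality. So
\eqref{residual} bounds $V^+-w$ from above and $V^--w$ from below, and (i)
follows because $V^-\le V^+$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $x\le y$. By \eqref{order},
\[
(X^y_t)^2-(X^x_t)^2=(X_t^y-X_t^x)(X_t^y+X_t^x)\ge(y^2-x^2)Z_t^2 .
\]
So \eqref{A} gives $J(y;u)+Ay^2\le J(x;u)+Ax^2$ for every control. Take suprema.
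\end{proof}

\begin{proof}[Proof of part (iii)]
Fix $x\in I$.

(a) Let $u$ be a control of any system, with $J(x;u)>-\infty$. For
$z\in\partial I$ put $B=\{\tau<\infty,\ X_\tau=z\}$ and
$\theta=\EE[e^{-\rho\tau};B]$. If $\theta>0$, equip $B$ with the trace of the
filtration $(\F_{\tau+t})$ and the probability
$d\QQ=\theta^{-1}e^{-\rho\tau}d\PP$. The density is $\F_\tau$-measurable, so
$W_{\tau+\cdot}-W_\tau$ is a Brownian motion of this filtration under $\QQ$, by
the strong Markov property. We have obtained another system. In it
$u_{\tau+\cdot}$ is a control, and $X_{\tau+\cdot}$ is the corresponding state
started at $z$. By the definition of $V^+$,
\[
\EE\Big[\int_\tau^\infty e^{-\rho t}\ell_t\,dt;\,B\Big]
=\theta\,\EE^{\QQ}\int_0^\infty e^{-\rho t}\ell_{\tau+t}\,dt
\le\theta V^+(z)\le\theta\phi(z).
\]
Summing over $z\in\partial I$ shows that $J(x;u)$ is at most the left side of
\eqref{dynkin}. Since $R_\phi\le0$, we get $J(x;u)\le\phi(x)$.

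(b) Let $\eps>0$. For each $z\in\partial I$ choose a Brownian control $\alpha_z$
with $J(z;\alpha_z)\ge\phi(z)-\eps$. Extend $-1/\phi'$ continuously by constants
outside $\bar I$, and use it as a feedback until the exit time $\tau$. For
$t\ge\tau$ set
\[
u_t=\alpha_{X_\tau}\big(t-\tau,\,W_{\tau+\cdot}-W_\tau\big).
\]
The resulting control is Brownian. By the strong Markov property,
\[
\EE\int_\tau^\infty e^{-\rho t}\ell_t\,dt
=\EE\big[e^{-\rho\tau}J(X_\tau;\alpha_{X_\tau})\big]
\ge\EE\big[e^{-\rho\tau}\phi(X_\tau)\big]-\eps .
\]
Since $\ell$ is bounded before $\tau$, the benefit is finite, and \eqref{dynkin}
holds with equality. As $R_\phi\ge0$, we get $V^-(x)\ge J(x;u)\ge\phi(x)-\eps$.
\end{proof}

\section{Viscosity solutions of the Bellman equation}

Let $\oV$ be the upper semicontinuous envelope of $V^+$ on $[0,\infty)$, and let
$\uV$ be the lower semicontinuous envelope of $V^-$. Then
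\begin{equation}\label{chain}
\uV\le V^-\le V\le V^+\le\oV .
\end{equation}
By Proposition \ref{prop}(i), all five functions differ from $w$ by a bounded
amount. By Proposition \ref{prop}(ii), $\oV+Ax^2$ and $\uV+Ax^2$ are
nonincreasing. Consequently,
\begin{equation}\label{slope}
\phi'(x)\le-2Ax\quad\text{if $\oV-\phi$ or $\uV-\phi$ has a local extremum at
$x>0$.}
\end{equation}

\begin{lemma}\label{visc}
The function $\oV$ is a subsolution of \eqref{hjb} in $[0,\infty)$, and $\uV$ is
a supersolution in $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $\oV-\phi$ have a local maximum at $x_0\ge0$. Adding a constant and
$(x-x_0)^4$ to $\phi$, we may assume that the maximum is strict and equals $0$.
Suppose that $R_\phi(x_0)<0$, which forces $\phi'(x_0)<0$. Choose $I\ni x_0$ so
small that $\phi'<0$ and $R_\phi<0$ on $\bar I$, and $V^+<\phi$ on $\partial I$.
For small $\eta>0$, Proposition \ref{prop}(iii)(a) applies to $\phi-\eta$ and
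gives $V^+\le\phi-\eta$ in $I$. Since $I$ is a neighbourhood of $x_0$ in
$[0,\infty)$, we get $\oV(x_0)\le\phi(x_0)-\eta$, a contradiction.

Now let $\uV-\phi$ have a strict local minimum, equal to $0$, at $x_0>0$. Here
$\phi'(x_0)<0$ by \eqref{slope}. If $R_\phi(x_0)>0$, then Proposition
\ref{prop}(iii)(b) applies in the same way to $\phi+\eta$. It gives
$\uV(x_0)\ge\phi(x_0)+\eta$, again a contradiction.
\end{proof}

We now deduce Theorem \ref{main} from Theorem \ref{comparison}. The proof of the
latter comes afterwards and makes no use of the control problem.

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{visc} and \eqref{slope}, Theorem \ref{comparison} applies to $\oV$
and $\uV$, with $c_2=1/(2A)$. So the functions in \eqref{chain} coincide in
$(0,\infty)$.

At the origin, monotonicity gives $\uV(0)=V(0+)$. If $\oV(0)>V(0+)$, then
$\oV(x)-px$ has a local maximum at $0$ for every $p<0$. Lemma \ref{visc} then
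gives $\rho\oV(0)\le-\ln(-p)-1$ for every $p<0$, which is absurd. Hence
$\uV=V=\oV$ on $[0,\infty)$. Thus $V$ is continuous, and it is a constrained
viscosity solution by Lemma \ref{visc}.

It remains to find $\kappa$. On $[1,\infty)$ any $\kappa\le2A$ works, by
Proposition \ref{prop}(ii). For $y,\kappa\in(0,1]$, the function
$\phi(x)=V(y)+\kappa(y-x)$ satisfies, on $[0,y)$,
\[
R_\phi\ge-\ln\kappa-2-c-\rho\big(V(0)+1\big).
\]
The right side is nonnegative for a small $\kappa$ that does not depend on $y$.
Proposition \ref{prop}(iii)(b) then gives $V(x)\ge V(y)+\kappa(y-x)$ for
$0\le x<y\le1$.
\end{proof}

The next lemma is our substitute for the theorem on sums. It says that a second
order condition is needed only on one side of the point, and only along a
sequence. For $h>0$ write
\[
\Delta_hu(x,p)=\frac{2}{h^2}\big(u(x+h)-u(x)-ph\big).
\]

\begin{lemma}\label{tilt}
Let $x>0$ and $\phi\in C^2$, and suppose that $p=\phi'(x)<0$.
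\begin{itemize}
\item[(a)] If $u$ is a subsolution in $(0,\infty)$ and $u-\phi$ has a local
maximum at $x$, then $\rho u(x)\le H(x,p,P)$ for every real
$P>\liminf_{h\downarrow0}\Delta_hu(x,p)$.
\item[(b)] If $v$ is a supersolution in $(0,\infty)$ and $v-\phi$ has a local
minimum at $x$, then $\rho v(x)\ge H(x,p,Q)$ for every real
$Q<\limsup_{h\downarrow0}\Delta_hv(x,p)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $g(h)=u(x+h)-u(x)-ph-\frac12Ph^2$. Then $g(0)=0$, and $g(h)\le O(h^2)$ as
$h\to0$. Given a small $\delta>0$, choose in turn
\begin{itemize}
\item $h_+\in(0,\delta)$ with $g(h_+)<0$, using the assumption on $P$;
\item $\eta\in(0,\delta)$ with $g(h_+)+\eta h_+<0$;
\item $h_-\in(-\delta,0)$ with $g(h_-)+\eta h_-<0$, using $g(h)\le O(h^2)$.
\end{itemize}
The maximum of the upper semicontinuous function $g(h)+\eta h$ over $[h_-,h_+]$
is nonnegative, so it is attained at an interior point $h_0$. Therefore
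\[
u(x+h_0)\ge u(x)-O(\delta)\qquad\text{and}\qquad
\rho u(x+h_0)\le H(x+h_0,\,p+Ph_0-\eta,\,P).
\]
Let $\delta\to0$ and use the continuity of $H$ on $\{p<0\}$.

(b) Make the same choices for $g(h)=v(x)+ph+\frac12Qh^2-v(x+h)$. They give
$v(x+h_0)\le v(x)+O(\delta)$ and $\rho v(x+h_0)\ge H(x+h_0,p+Qh_0+\eta,Q)$. Again
let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comparison}]
\emph{Step 1: the penalty.} By \eqref{standing}, the number
$\mu=\rho+bk-\frac12\sigma^2k(k-1)$ is positive for $k=2$. Fix $k>2$ for which it
is still positive, and let
\[
\psi(x)=M+x^k/k-\ln x .
\]
Let $x,a>0$, with $a\le c_2$ in case $x>1$. Since $\psi'\le0$ on $(0,1]$, we have
$(a+r(x))\psi'(x)\le(c_2+1)x^{k-1}$. Hence
\begin{equation}\label{penalty}
\begin{split}
&\big(a+f(x)\big)\psi'(x)+\tfrac12\sigma^2x^2\psi''(x)-\rho\psi(x)\\
&\qquad\le-\frac\mu k\,x^k+(c_2+1)x^{k-1}+\rho\ln x+b+\frac{\sigma^2}2-\rho M
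\le0
\end{split}
\end{equation}
for all such $x$ and $a$, once $M$ is fixed large enough.

Let $\eps>0$. The function $u-v-\eps\psi$ is upper semicontinuous and tends to
$-\infty$ at $0$ and at $\infty$. So it attains its maximum $m$, and its maximum
points lie in the interior of a compact interval $S\subset(0,\infty)$. It
suffices to show that $m\le0$, since we may then let $\eps\to0$.

\smallskip
\emph{Step 2: doubling the variables.} Let $(x_n,y_n)$ maximize
\[
\Phi_n(x,y)=u(x)-v(y)-\eps\psi(x)-\tfrac n2(x-y)^2
\]
over $S\times S$. Since $\Phi_n(x_n,y_n)\ge m$, we have $x_n-y_n\to0$. Along a
subsequence, $x_n$ and $y_n$ converge to some $\bar x$, and semicontinuity gives
\[
m+\limsup_n\tfrac n2(x_n-y_n)^2\le(u-v-\eps\psi)(\bar x)\le m .
\]
Thus $n(x_n-y_n)^2\to0$, and $x_n,y_n$ are interior to $S$ for large $n$. Fix
such an $n$, write $x=x_n$ and $y=y_n$, and put
\[
q=n(x-y),\qquad p=q+\eps\psi'(x).
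\]

Freezing one variable in $\Phi_n$ at a time, we see that a $C^2$ function with
slope $p$ touches $u$ from above at $x$, and one with slope $q$ touches $v$ from
below at $y$. Since $v$ is a supersolution, $H$ is finite at the latter contact,
so $q<0$. If $x\le1$, then $p\le q<0$. If $x>1$, then $p\le-1/c_2$ by hypothesis.
In both cases \eqref{penalty} holds with $a=-1/p$.

\smallskip
\emph{Step 3: the second order terms.} Expand the inequality
$\Phi_n(x+hx,y+hy)\le\Phi_n(x,y)$ as $h\downarrow0$. The terms linear in $h$
cancel, because $px-qy=\eps x\psi'(x)+n(x-y)^2$. We are left with
\[
x^2\Delta_{hx}u(x,p)-y^2\Delta_{hy}v(y,q)\le\eps x^2\psi''(x)+n(x-y)^2+o(1).
\]
The touching functions of Step 2 bound $\Delta_hu(x,p)$ from above and
$\Delta_hv(y,q)$ from below, for small $h$. So there are real numbers
$P>\liminf_{h\downarrow0}\Delta_hu(x,p)$ and
$Q<\limsup_{h\downarrow0}\Delta_hv(y,q)$ with
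\begin{equation}\label{PQ}
x^2P-y^2Q\le\eps x^2\psi''(x)+n(x-y)^2+1/n .
\end{equation}
By Lemma \ref{tilt},
\[
\rho u(x)\le H(x,p,P)=G(x,a,p,P),\qquad \rho v(y)\ge H(y,q,Q)\ge G(y,a,q,Q).
\]
Subtracting, we obtain
\[
\rho\big(u(x)-v(y)\big)\le\tfrac12\sigma^2(x^2P-y^2Q)
+\eps\big(a+f(x)\big)\psi'(x)+\big(f(x)-f(y)\big)q+c(y^2-x^2).
\]
Now use $m\le u(x)-v(y)-\eps\psi(x)$, together with \eqref{PQ}, \eqref{penalty}
and $|f'|\le1+b$. This gives
\[
\rho m\le\big(\tfrac12\sigma^2+1+b\big)\,n(x_n-y_n)^2+\frac{\sigma^2}{2n}
+c(y_n^2-x_n^2).
\]
The right side tends to $0$ by Step 2, so $m\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{asymptotic}]
Since $V^-\le V\le V^+$, the bound of Proposition \ref{prop}(i) holds for $V$.
Its right side is at most $C/\rho$. It tends to $0$ as $x\to\infty$ by dominated
convergence, because $Z_t>0$.
\end{proof}

\begin{rmk}
The local Lipschitz estimate in \cite[Proposition 1(ii)]{KLS} is neither used nor
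reproved here. The identity $\ln(-V'(0))+\rho V(0)+1=0$, from which \cite{KLS}
and \cite{KL2} derive the boundary condition, was not needed either, but it now
follows at once. Let $p_0=-e^{-1-\rho V(0)}$, so that $H(0,p_0,0)=\rho V(0)$.
Take $p<0$ with $p\ne p_0$, and put $\phi(x)=V(y)+p(x-y)$. By continuity,
$R_\phi$ has the sign of $p-p_0$ on $[0,y)$ when $y>0$ is small. By Proposition
\ref{prop}(iii), the quotient $(V(y)-V(0))/y$ is then at most $p$ if $p>p_0$, and
at least $p$ if $p<p_0$. Hence $V'(0)=p_0$.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{BCR} M.~Bardi, A.~Cesaroni and L.~Rossi, \emph{Nonexistence of
nonconstant solutions of some degenerate Bellman equations and applications to
stochastic control}, arXiv:1501.00423 (2015).

\bibitem{BP} G.~Barles and B.~Perthame, \emph{Discontinuous solutions of
deterministic optimal stopping time problems}, RAIRO Mod\'el. Math. Anal.
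Num\'er. 21 (1987), 557--579.

\bibitem{BS} E.~Bayraktar and M.~S\^{\i}rbu, \emph{Stochastic Perron's method for
Hamilton--Jacobi--Bellman equations}, SIAM J. Control Optim. 51 (2013),
4274--4294.

\bibitem{BT} B.~Bouchard and N.~Touzi, \emph{Weak dynamic programming principle
for viscosity solutions}, SIAM J. Control Optim. 49 (2011), 948--962.

\bibitem{CLB} S.~R. Carpenter, D.~Ludwig and W.~A. Brock, \emph{Management of
eutrophication for lakes subject to potentially irreversible change}, Ecol. Appl.
9 (1999), 751--771.

\bibitem{CCR} D.~Castorina, A.~Cesaroni and L.~Rossi, \emph{On a parabolic
Hamilton--Jacobi--Bellman equation degenerating at the boundary},
arXiv:1509.00177 (2015).

\bibitem{CIL} M.~G. Crandall, H.~Ishii and P.-L. Lions, \emph{User's guide to
viscosity solutions of second order partial differential equations}, Bull. Amer.
Math. Soc. 27 (1992), 1--67.

\bibitem{KLS} G.~T. Kossioris, M.~Loulakis and P.~E. Souganidis, \emph{The
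deterministic and stochastic shallow lake problem}, in: Probability and Analysis
in Interacting Physical Systems, Springer, 2019; arXiv:1712.04210. Statement
numbers refer to the arXiv version.

\bibitem{KZ} G.~Kossioris and C.~Zohios, \emph{The value function of the shallow
lake problem as a viscosity solution of a HJB equation}, Quart. Appl. Math. 70
(2012), 625--657.

\bibitem{KL1} A.~Koutsimpela and M.~Loulakis, \emph{On the optimally controlled
stochastic shallow lake}, arXiv:2309.02885 (2023).

\bibitem{KL2} A.~Koutsimpela and M.~Loulakis, \emph{Optimal control, viscosity
approximation and Arrhenius Law for the shallow lake problem}, arXiv:2401.07642
(2024).

\bibitem{MXZ} K.-G. M\"aler, A.~Xepapadeas and A.~de Zeeuw, \emph{The economics
of shallow lakes}, Environ. Resource Econ. 26 (2003), 603--624.

\bibitem{Ph} H.~Pham, \emph{Continuous-time Stochastic Control and Optimization
with Financial Applications}, Springer, 2009.

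\bibitem{So} H.~M. Soner, \emph{Optimal control with state-space constraint I},
SIAM J. Control Optim. 24 (1986), 552--561.

\bibitem{To} N.~Touzi, \emph{Optimal Stochastic Control, Stochastic Target
Problems, and Backward SDE}, Springer, 2013.

\bibitem{Wa} F.~O.~O. Wagener, \emph{Skiba points and heteroclinic bifurcations,
with applications to the shallow lake system}, J. Econom. Dynam. Control 27
(2003), 1533--1561.

\bibitem{Zh} X.~Zhu, \emph{Local monotonicity and comparison without a boundary
condition for degenerate Hamilton--Jacobi--Bellman equations}, arXiv:2612.11145
(2026).

\end{thebibliography}

\end{document}
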